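\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\begin{document}
\title{Safe Equilibrium Is PPAD-Complete in Games\\ Where Nash Equilibrium Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a safe equilibrium, player $i$ is hostile with probability $\epsilon_i$ and rational otherwise. Ganzfried proved that computing one is PPAD-hard when all $\epsilon_i<1$, by embedding a game whose Nash equilibria are already hard to find. We show that computing an exact safe equilibrium is PPAD-complete in three classes where Nash equilibria can be found in polynomial time. For two players with $0<\epsilon_1,\epsilon_2<1$, this holds for rank-1 games, even those that are zero-sum outside a $2\times2$ block, and for common-payoff games. For three or more players it holds for pairwise zero-sum polymatrix games, unless the opponents' parameters are all 0 or all 1. In each class we give polynomial-time algorithms for all remaining parameter values. We also determine the complexity of the two-player problem for every rational $\epsilon\in[0,1]^2$ and every bound on the rank.
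\end{abstract}

\section{Introduction}

An agent who doubts the rationality of its opponents needs strategies that reflect this doubt, and it needs to be able to compute them. Ganzfried~\cite{G} proposed \emph{$\epsilon$-safe equilibrium} for this purpose. Player $i$ acts to harm an opponent with probability $\epsilon_i$ and best responds with probability $1-\epsilon_i$. He proved that such an equilibrium always exists and that finding one is PPAD-hard when all $\epsilon_i<1$. His reduction adds a dummy action that absorbs all hostile play, so the hardness is inherited from Nash equilibrium~\cite{CDT}. This leaves open whether safety has any computational cost of its own.

We show that it does. The \emph{rank} of a two-player game $(A,B)$ is the rank of $A+B$~\cite{KT}. A Nash equilibrium can be found in polynomial time in games of rank 1~\cite{AGMSS}, in common-payoff games (take a largest entry), and in pairwise zero-sum polymatrix games~\cite{BF,DP}. We prove that safe equilibrium is PPAD-complete in all three classes, and we identify exactly the parameters for which this happens. Table~\ref{tab} gives the two-player results. All results concern exact equilibria, with payoffs written in binary.

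\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Class & $\epsilon\in\{(0,1),(1,0)\}$ & Rest of the boundary of $[0,1]^2$ & $\epsilon\in(0,1)^2$\\\hline
Zero-sum & polynomial & polynomial & polynomial\\\hline
Rank 1 & polynomial & polynomial & PPAD-complete\\\hline
Common payoff & polynomial & polynomial & PPAD-complete\\\hline
Rank $\le r$, any $r\ge2$ & polynomial & PPAD-complete & PPAD-complete\\\hline
\end{tabular}
\caption{Complexity of computing an exact $\epsilon$-safe equilibrium with two players.}
\label{tab}
\end{table}

The extra difficulty has a simple source. Suppose that the rational and hostile versions of a player both use some default action. Then every other action is judged by whichever version values it more. Taking this maximum removes part of the payoff structure, and it can turn a rank-1 interaction into two independent one-way channels. Two channels suffice to feed the outputs of a two-dimensional Brouwer function back to its inputs.

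The closest work on rank concerns Nash equilibrium. Mehta~\cite{M} proved PPAD-hardness for rank 3 by evaluating a circuit with a linear program and closing the loop with a low-rank term, and we follow that outline. Hardness for rank 2 was announced by Chen and Paparas (see~\cite[Section 1]{AGMSS}). It is the case $\epsilon=(0,0)$ of the last row of the table. We claim no credit for that case, and our proofs do not use it. Our rank-1 algorithms adapt the binary search of Adsul et al.~\cite{AGMSS}.

The reductions borrow several tools: an extra action that embeds linear constraints in a game, as in Dantzig~\cite{D}; Yarotsky's sawtooth approximation of a parabola~\cite{Y}, used in optimization by Beach et al.~\cite{BHH}; and rapidly decreasing gate weights, as in Fearnley et al.~\cite{FGHS}. The common-payoff result starts from the recent hardness of quadratic min-max optimization~\cite{BCCH,APSY} and duplicates variables in the spirit of Hollender et al.~\cite{HMN}.

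\section{Safe Equilibrium}

Consider a finite strategic-form game with players $1,\dots,n$ and rational payoffs $u_i$. For $n=2$ we write $u_1=x^TAy$ and $u_2=x^TBy$. The \emph{target} of player $i\ge2$ is player 1. When $n=2$, the target of player 1 is player 2. When $n\ge3$ we set $\epsilon_1=0$, as in~\cite{G}.

Each player $i$ has two \emph{types}. The \emph{rational} type has weight $1-\epsilon_i$ and objective $u_i$. The \emph{hostile} type has weight $\epsilon_i$ and objective $-u_j$, where $j$ is the target of $i$. A type is \emph{present} if its weight is positive.

\begin{definition}[\cite{G}]
A mixed profile $\sigma$ is an \emph{$\epsilon$-safe equilibrium} if each $\sigma_i$ can be written as $\epsilon_i\tau_i+(1-\epsilon_i)\rho_i$, where the mixed strategies $\tau_i$ and $\rho_i$ maximize the objectives of the hostile and rational types against $\sigma_{-i}$.
\end{definition}

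A type of weight zero imposes no condition. The computational problem is to output a rational $\epsilon$-safe equilibrium.

\begin{theorem}\label{two}
Fix a rational $\epsilon\in[0,1]^2$, and consider computing an $\epsilon$-safe equilibrium of a two-player game.
\begin{enumerate}
\item[(a)] If $\epsilon\in(0,1)^2$, the problem is PPAD-complete even when $A+B$ is the rank-1 matrix
$\left(\begin{smallmatrix}4&-2\\-2&1\end{smallmatrix}\right)$
padded with zeros.
\item[(b)] If $\epsilon\in(0,1)^2$, the problem is PPAD-complete even when $A=B$.
\item[(c)] If $\epsilon\notin\{(0,1),(1,0)\}$, the problem is PPAD-complete even when $A+B$ has only two nonzero entries.
\item[(d)] The problem can be solved in polynomial time in each of these cases:
\begin{enumerate}
\item[(i)] $\epsilon\in\{(0,1),(1,0)\}$;
\item[(ii)] some $\epsilon_i\in\{0,1\}$ and $A=B$;
\item[(iii)] some $\epsilon_i\in\{0,1\}$ and $A+B$ has rank at most 1;
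\item[(iv)] $A+B=ab^T$, where $a$ or $b$ has at most two distinct entries.
\end{enumerate}
\end{enumerate}
\end{theorem}

Case (iv) includes all games in which the nonzero entries of $A+B$ lie in a single row or column. So neither the $2\times2$ block in (a) nor the number of entries in (c) can be reduced, unless PPAD is solvable in polynomial time.

A game is \emph{polymatrix} if $u_i=\sum_{j\ne i}u_{ij}$, where $u_{ij}$ depends only on the actions of $i$ and $j$. It is \emph{pairwise zero-sum} if also $u_{ij}=-u_{ji}$ for all $i\neq j$.

\begin{theorem}\label{many}
Fix $n\ge3$ and rational $\epsilon_2,\dots,\epsilon_n\in[0,1]$. In pairwise zero-sum polymatrix games, an $\epsilon$-safe equilibrium can be computed in polynomial time if $\epsilon_2,\dots,\epsilon_n$ are all 0 or all 1. In every other case the problem is PPAD-complete.
\end{theorem}

Membership in PPAD follows from the construction that Ganzfried used to prove existence. Make each present type a separate agent. Its payoff is its objective, with every other player's strategy replaced by the weighted mixture of that player's agents. If the original game is polymatrix, as every two-player game is, then so is the game among the agents. Its Nash equilibria give safe equilibria, and finding an exact Nash equilibrium of a polymatrix game is in PPAD~\cite{EY}.

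We will use two symmetries of the two-player problem. We may exchange the players. We may also exchange the types: the $(\epsilon_1,\epsilon_2)$-safe equilibria of $(A,B)$ are exactly the $(1-\epsilon_1,1-\epsilon_2)$-safe equilibria of $(-B,-A)$.

\section{Hardness of computing safe equilibrium}

We first replace mixed strategies by independent variables. In a \emph{box game}, each player owns a finite set of variables. Each $u_i$ is a rational polynomial of degree at most two that is affine in the variables of any one player. Types and objectives are defined as before. The \emph{gain} of a variable $v$ is
\[
\gamma_v=\max\{\partial_v\phi:\ \phi\text{ is the objective of a present type of the owner of }v\}.
\]
A point of the unit cube is \emph{stable} if, for every variable $v$, $\gamma_v>0$ implies $v=1$ and $\gamma_v<0$ implies $v=0$.

We assign to each variable a \emph{guard}, a player other than its owner. We require that if the owner or the guard has a hostile type present, then the target of that player is the other of the two. This always holds if player 2 guards the variables of player 1 and player 1 guards all others. We use that assignment unless stated otherwise. If all $\epsilon_i=0$, any assignment is allowed.

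\begin{lemma}\label{embed}
From a box game and $\epsilon$ we can construct in polynomial time a strategic-form game, every $\epsilon$-safe equilibrium of which yields a stable point. If the box game is pairwise zero-sum, so is the constructed game. If $n=2$ and $u_1+u_2=\sum d_{pq}\,pq$, where $p$ and $q$ range over the variables of players 1 and 2, then $A+B$ is the matrix $(d_{pq})$ padded with zeros.
\end{lemma}

\begin{proof}
Let $m$ be the number of variables and let $\omega$ be the least weight of a present type. Let $C\ge1$ bound the sum of the absolute values of the coefficients of each $u_i$. Put $K=3mC$ and $R=\lceil2m/\omega\rceil$.

For each variable $v$, give its guard a new variable $\hat v$, and let the owner pay the guard $K\hat v(v-1)$. Call the resulting payoffs $\tilde u_i$. In the strategic-form game, each player has a \emph{null} action, which sets all of the player's variables to 0. The player also has one action for each variable it owns, old or new, which sets that variable to $R$ and the others to 0. Payoffs are $\tilde u_i/R^2$. The added payments are pairwise zero-sum, so both structural claims hold.

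A mixed profile corresponds to the point at which each variable equals $R$ times the probability of its action. Expected payoffs are the values of $\tilde u_i/R^2$ at that point. By the requirement on guards, for a present type with original objective $\phi$, the advantage of an action over null is, up to a factor $1/R$,
\[
\partial_v\phi-K\hat v\quad\text{for action }v,\qquad\qquad K(v-1)\quad\text{for action }\hat v.
\]

Consider a safe equilibrium. Let $Z\le R$ be the maximum of 1 and all the old variables, so that $|\partial_v\phi|\le CZ$. Any action in use has nonnegative advantage for some present type. Hence $\hat v>0$ implies $v\ge1$, which in turn implies $K\hat v\le CZ$. Thus $\hat v\le Z/(3m)$ for every $v$.

Suppose that $Z\ge2$, attained at $v$. For every present type of the guard of $v$, action $\hat v$ has advantage $K(Z-1)>CZ$. It is therefore better than null and better than every old action. So this player uses only new actions, and its new variables sum to $R$. But they sum to at most $Z/3\le R/3$, a contradiction.

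Hence all variables are below 2. Each player has at most $m$ non-null actions, so their total probability is below $2m/R\le\omega$. It follows that every present type plays null with positive probability, and so no advantage is positive. This gives $v\le1$ and $\gamma_v\le K\hat v$ for all $v$. If $\gamma_v>0$, then $\hat v>0$ and so $v=1$. If $\gamma_v<0$, then no present type uses action $v$, and so $v=0$.
\end{proof}

Next we build a gadget that holds a variable close to a prescribed value. Write $[c]=\min(1,\max(0,c))$ and $c^+=\max(c,0)$. For a variable $z=g_0$ and fresh \emph{auxiliary} variables $g_k,\alpha_k,\beta_k$ with $1\le k\le N$, define
\[
\Gamma(z)=\sum_{k=1}^N4^{-k}\bigl(g_k-2\alpha_k(g_k-2g_{k-1})-2\beta_k(g_k+2g_{k-1}-2)\bigr).
\]
This polynomial is affine in $(z,g)$ and affine in $(\alpha,\beta)$.

\begin{lemma}\label{gadget}
Suppose that at a stable point, for some real numbers $w>0$ and $c$,
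\[
\gamma_z=w(2c-1+\partial_z\Gamma),\quad \gamma_{g_k}=w\,\partial_{g_k}\Gamma,\quad
\gamma_{\alpha_k}=-w\,\partial_{\alpha_k}\Gamma,\quad \gamma_{\beta_k}=-w\,\partial_{\beta_k}\Gamma
\qquad(1\le k\le N).
\]
Then $|z-[c]|\le2^{-N}$.
\end{lemma}

\begin{proof}
By stability, $(z,g;\alpha,\beta)$ is a saddle point of $(2c-1)z+\Gamma$ on the unit cube, with $(z,g)$ maximizing. So $z$ maximizes $(2c-1)z+h_N(z)$, where $h_N=\max_g\min_{\alpha,\beta}\Gamma$. We have $h_N=T^N0$ for the operator
\[
(T\psi)(z)=\tfrac14\max_{0\le g\le1}\bigl\{g+\psi(g)-2(g-2z)^+-2(g+2z-2)^+\bigr\},
\]
which contracts the supremum norm on $[0,1]$ by a factor of $1/4$.

Let $h(z)=z-z^2$. The function $g+h(g)=2g-g^2$ has slope between 0 and 2. So for $\psi=h$ the maximum is attained at $g=\min(2z,2-2z)$, where it equals $4z-4z^2$. Thus $Th=h$, and $\|h_N-h\|_\infty\le4^{-N-1}$.

Consequently $z$ maximizes $(2c-1)z+h(z)=c^2-(z-c)^2$ up to an additive error of at most $4^{-N}$. Therefore $(z-[c])^2\le(z-c)^2-([c]-c)^2\le4^{-N}$.
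\end{proof}

We reduce from the following problem, which is PPAD-hard by Mehta~\cite[Theorem 14]{M}. Given a circuit with rational constants and gates for addition, maximum and multiplication by a rational constant, computing a map $F:[0,1]^2\to[0,1]^2$, find a fixed point of $F$. We put it in a convenient form by standard steps (compare~\cite{EY,FHSZ}).

\begin{lemma}\label{circuit}
Fix $s\in\{1,-1\}$. Given rational affine functions $\ell_1,\dots,\ell_M$ and a rational $\eta\in(0,1/8]$, it is PPAD-hard to find a rational $z\in[0,1]^M$ with
\begin{equation}\label{consistent}
|z_i-[\ell_i(z)]|\le\eta\qquad\text{for all }i.
\end{equation}
Writing $q_1=z_1$, $q_2=z_2$, $p_1=z_{M-1}$ and $p_2=z_M$, this holds under the following restrictions.
\begin{enumerate}
\item $\ell_1=p_1$ and $2\ell_2-1=s(2p_2-1)$.
\item $\ell_{M-1}\ge3/4$ on the whole cube.
\item The variables are divided into sides 1 and 2. For $i\ge3$, $\ell_i$ involves only variables $z_j$ with $j<i$ on the side opposite to $z_i$. Both $q_1,q_2$ are on side 2, and both $p_1,p_2$ are on a side of our choice.
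\end{enumerate}
\end{lemma}

\begin{proof}
First, there is a computable $\delta\in(0,1]$ with polynomially many bits such that any rational $\xi$ with $\|F(\xi)-\xi\|_\infty\le\delta$ yields an exact fixed point. Indeed, fix the branch taken by each maximum gate at $\xi$. Minimizing $\|F(\xi')-\xi'\|_\infty$ over the points $\xi'$ consistent with these branches is a linear program of polynomial size. By Cramer's rule, $\delta$ can be chosen below the positive optimal values of all such programs.

Compute a bound $U\geq1$, with polynomially many bits, on the absolute values of all gates. Store a gate value $a$ as $(a+U)/(2U)$. Since $\max(a,b)=a+2U[(b-a)/(2U)]$, the circuit becomes a sequence of assignments $z_i=[\ell_i(z_1,\dots,z_{i-1})]$. Apply it to the input $\xi=([4q_1-3],q_2)$, and let $z_j,z_k$ be variables that hold $F_1(\xi),F_2(\xi)$. End with $\ell_{M-1}=(3+z_j)/4$ and $2\ell_M-1=s(2z_k-1)$, and define $\ell_1,\ell_2$ by restriction 1. Restriction 3 is met by keeping a copy of each variable other than $p_1,p_2$ on the opposite side.

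Let $\Lambda\ge2$ bound the sum of the absolute values of the coefficients of each $\ell_i$, and put $\eta=\delta/(8\Lambda^M)$. Suppose that (\ref{consistent}) holds. By induction, each $z_i$ is within $\Lambda^i\eta$ of the value obtained by exact evaluation from $q_1,q_2$. The conditions for $i=1,2$ then put $q_1$ within $2\Lambda^M\eta$ of $(3+F_1(\xi))/4$, and $q_2$ within $2\Lambda^M\eta$ of $F_2(\xi)$. Hence $\|F(\xi)-\xi\|_\infty\le\delta$.
\end{proof}

We now evaluate such a system with a zero-sum payoff, leaving out only the feedback from $p$ to $q$. With $\Lambda$ as above, put $\theta=\eta/(2\Lambda M)$, $w_1=2$, and $w_i=\theta^{i-2}/2$ for $i\ge2$. Choose the least $N$ with $2^{-N}\le\eta/2$. Give each $z_i$ its own gadget, with the $g_k$ on the side of $z_i$ and the $\alpha_k,\beta_k$ on the other side. Define
\begin{gather*}
P_1=w_1(-q_1+\Gamma(q_1)),\qquad P_2=w_2(-sq_2+\Gamma(q_2)),\\
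P_i=w_i\bigl((2\ell_i-1)z_i+\Gamma(z_i)\bigr)\quad(i\ge3),\qquad
L=\sum_{z_i\text{ on side }1}P_i-\sum_{z_i\text{ on side }2}P_i.
\end{gather*}
Then $L$ has polynomial size and is affine in the variables of each side. Put $G_v=\partial_vL$ for $v$ on side 1 and $G_v=-\partial_vL$ for $v$ on side 2. The gains that we want are
\[
G^*_{q_1}=G_{q_1}+4p_1,\qquad G^*_{q_2}=G_{q_2}+sp_2,\qquad G^*_v=G_v\ \text{ for all other }v.
\]

\begin{lemma}\label{ideal}
Consider a stable point of a box game on these variables, at which $\gamma_v=G^*_v$ for all auxiliary $v$. If $\gamma_{z_i}\ge G^*_{z_i}$, then $z_i\ge[\ell_i]-\eta$. If $\gamma_{z_i}=G^*_{z_i}$, then $|z_i-[\ell_i]|\le\eta$.
\end{lemma}

\begin{proof}
For every $i$, including $i=1,2$, we have
\[
G^*_{z_i}=w_i\bigl(2(\ell_i+e_i)-1+\partial_{z_i}\Gamma(z_i)\bigr),\qquad
e_i=-\sum_{j>\max(i,2)}\frac{w_j}{w_i}\,\frac{\partial\ell_j}{\partial z_i}\,z_j .
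\]
Each ratio $w_j/w_i$ here is at most $\theta$, so $|e_i|\le M\Lambda\theta=\eta/2$. Apply Lemma~\ref{gadget} with $w=w_i$ and $c=\ell_i+e_i+(\gamma_{z_i}-G^*_{z_i})/(2w_i)$.
\end{proof}

To prove hardness, it now suffices to give a box game in which $\gamma=G^*$ at every stable point. Lemmas~\ref{embed} and~\ref{ideal} then turn any safe equilibrium into a solution of (\ref{consistent}).

\begin{proof}[Proof of Theorem~\ref{two}(a)]
Take $s=-1$, put $p_1,p_2$ on side 1, and let player $i$ own side $i$. Write $\lambda=2p_1-p_2$ and $\mu=2q_1-q_2$, and set
\[
u_1=L-p_2\mu,\qquad u_2=-L+2p_1\mu .
\]
Then $u_1+u_2=\lambda\mu$, so Lemma~\ref{embed} produces the stated matrix $A+B$. All four types are present. Every variable other than $p_1,p_2,q_1,q_2$ has gain $G^*$. For these four, the derivatives of the objectives are as follows.
\[
\begin{array}{c|c|c|c}
v&\text{rational type}&\text{hostile type}&\gamma_v-G^*_v\\\hline
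p_1&G_v&G_v-2\mu&2(-\mu)^+\\
p_2&G_v-\mu&G_v&(-\mu)^+\\
q_1&G_v+4p_1&G_v+2p_2&2(-\lambda)^+\\
q_2&G_v-2p_1&G_v-p_2&(-\lambda)^+
\end{array}
\]
The last column is nonnegative. At a stable point, the first part of Lemma~\ref{ideal} therefore gives $p_1\ge3/4-\eta\ge5/8$, and then $q_1\ge p_1-\eta\ge1/2$. Hence $\lambda,\mu\ge0$, the last column vanishes, and $\gamma=G^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}(c)]
Every such $\epsilon$ lies in $[0,1)^2$ or in $(0,1]^2$. By exchanging types we may assume the former, so both rational types are present. Take $s=1$, put $p_1,p_2$ on side 1, let player $i$ own side $i$, and set
\[
u_1=L,\qquad u_2=-L+4p_1q_1+p_2q_2 .
\]
For every variable $v$, the rational type of its owner has derivative $G^*_v$. The derivative of the hostile type is smaller by $4q_1$, $q_2$, $4p_1$ or $p_2$ when $v$ is $p_1$, $p_2$, $q_1$ or $q_2$ respectively, and is the same otherwise. So $\gamma=G^*$ on the cube. By Lemma~\ref{embed}, $A+B$ has two nonzero entries.
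\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{many}]
The parameters are neither all 0 nor all 1, so there are distinct $i,j\ge2$ with $\epsilon_i>0$ and $\epsilon_j<1$. Relabel so that $\epsilon_2>0$ and $\epsilon_3<1$.

Take $s=1$ and put $p_1,p_2$ on side 2. Player 1 owns side 1, player 2 owns $p_1,p_2$, and player 3 owns the rest of side 2. Any further players own nothing. Split $L=L_2+L_3$, where $L_k$ involves only players 1 and $k$. Define a pairwise zero-sum box game by
\[
u_{12}=L_2,\qquad u_{13}=L_3,\qquad u_{32}=4p_1q_1+p_2q_2,
\]
with zero payoffs between all other pairs.

The gains of player 1 equal $G^*$. The hostile type of player 2 is present and has derivatives $G^*$, while the derivatives of the rational type are no larger. The rational type of player 3 is present and has derivatives $G^*$, while those of the hostile type are no larger. So $\gamma=G^*$ on the cube.
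\end{proof}

For common payoffs we use a result of Bernasconi et al.~\cite[Theorem 4.1]{BCCH}; see also~\cite{APSY}. Given a rational quadratic polynomial $f$, a sign $s_i\in\{1,-1\}$ for each variable, and a rational $\delta\in(0,1]$, it is PPAD-hard to find $z$ in the unit cube such that
\begin{equation}\label{kkt}
d_i(z)\,(\zeta-z_i)\le\delta\quad\text{for all $i$ and all }\zeta\in[0,1],\qquad\text{where }d_i=s_i\,\partial_if.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{two}(b)]
Write $f=z^TQz+b^Tz$ with $Q$ symmetric, ignoring the constant term. Let $C\ge1$ bound both $\|d\|_\infty$ and the Lipschitz constant of $d$ in the maximum norm on the cube. Put $\kappa=\delta/(2C^2)$, and choose the least $N$ with $2^{-N}\le\kappa^2$. Introduce a copy $z'$ of $z$, and let
\[
\Phi=4\kappa\,z^TQz'+2\kappa\,b^T(z+z')+\sum_is_i\bigl(2z_iz_i'-z_i-z_i'+\Gamma(z_i)+\Gamma(z_i')\bigr).
\]
Form a box game with four fully rational agents $(k,r)$, where $k\in\{1,2\}$ and $r\in\{1,-1\}$. Agent $(k,r)$ has payoff $r\Phi$. Agent $(1,s_i)$ owns $z_i$ and the $g$-variables of its gadget, and agent $(2,-s_i)$ owns the $\alpha$- and $\beta$-variables. For $z_i'$ these roles go to $(2,s_i)$ and $(1,-s_i)$. Every quadratic monomial of $\Phi$ joins an agent with $k=1$ to an agent with $k=2$.

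We first show that stable points solve (\ref{kkt}). By Lemma~\ref{gadget},
\[
|z_i-[z_i'+\kappa d_i(z')]|\le\kappa^2,\qquad |z_i'-[z_i+\kappa d_i(z)]|\le\kappa^2 .
\]
The second inequality gives $\|z-z'\|_\infty\le2\kappa C$, and so $\|d(z)-d(z')\|_\infty\le2\kappa C^2$. Writing $d_i=d_i(z)$, we find that $z_i$ is within $2\kappa^2+2\kappa^2C^2\le4\kappa^2C^2$ of
\[
\bigl[[z_i+\kappa d_i]+\kappa d_i\bigr]=[z_i+2\kappa d_i].
\]
So either $|d_i|\le2\kappa C^2=\delta$, or $z_i$ is within $4\kappa^2C^2\le\delta/C$ of the endpoint of $[0,1]$ toward which $d_i$ points. In both cases (\ref{kkt}) holds.

Now apply Lemma~\ref{embed} to the four agents, with $(1,r)$ and $(2,-r)$ guarding each other. Let $\tilde\Phi$ be $\Phi$ plus the net payments received by $(1,1)$ and $(2,1)$, all divided by $R^2$. The payoff of $(k,r)$ differs from $r\tilde\Phi$ only by terms that this agent does not control. As a function of mixed strategies, $\tilde\Phi$ is a sum of four bilinear forms. Let $M^{r,r'}$ be the matrix of the form between $(1,r)$ and $(2,r')$.

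Put $\omega_{k,1}=1-\epsilon_k$ and $\omega_{k,-1}=\epsilon_k$. Give player $k$ the disjoint union of the actions of $(k,1)$ and $(k,-1)$. Let $A=B$ have blocks with entries
\[
\frac{M^{r,r'}_{ij}}{\omega_{1,r}\,\omega_{2,r'}}+H(r+r'),
\]
where $H$ exceeds the absolute value of every such fraction. Each row with $r=1$ is entrywise larger than each row with $r=-1$, and likewise for columns. So in a safe equilibrium the rational type of player $k$ uses only actions of $(k,1)$, and the hostile type uses only actions of $(k,-1)$.

On such profiles $x^TAy$ equals $\tilde\Phi$ plus a constant. Each rational type maximizes this quantity and each hostile type minimizes it. The four types therefore form a Nash equilibrium among the four agents, which yields a stable point.
\end{proof}

\section{Algorithms for computing safe equilibrium}

We now prove Theorem~\ref{two}(d) and the algorithmic part of Theorem~\ref{many}. Some cases reduce directly to linear programming. If $\epsilon=(0,1)$, the safe equilibria are the equilibria of the zero-sum game $(A,-A)$. The case $(1,0)$ is symmetric, which proves (d)(i).

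In Theorem~\ref{many}, if all parameters are 0, then safe equilibria are Nash equilibria. If all are 1, they are the Nash equilibria of the game obtained by deleting the payoffs $u_{ij}$ with $i,j\ge2$. Both games are pairwise zero-sum polymatrix games, so a Nash equilibrium can be found in polynomial time~\cite{BF,DP}.

For (d)(ii) and (d)(iii), the two symmetries allow us to assume that $\epsilon_1=0$.

\begin{proof}[Proof of Theorem~\ref{two}(d)(ii)]
For each column $j$, solve the zero-sum game whose $(i,k)$ entry is $(1-\epsilon_2)A_{ij}+\epsilon_2A_{ik}$. Choose a $j$ with the largest value, and let $(x,\tau_2)$ be an equilibrium of its game. Let $\rho_2$ be the pure strategy $j$.

Then $x$ is a best response to $\epsilon_2\tau_2+(1-\epsilon_2)\rho_2$. If $\epsilon_2>0$, then $\tau_2$ minimizes the payoff against $x$. If $\epsilon_2<1$, then no column $j'$ is better than $j$ against $x$, since otherwise $x$ would guarantee a larger value in the game for $j'$.
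\end{proof}

The remaining two cases use bisection on a single parameter.

\begin{proposition}\label{bisect}
Let $I$ be $[0,1]$ or $[-1,1]$. Let $\Psi$ map each $t\in I$ to a nonempty interval in $I$, and let its graph be closed. Suppose that $\{t:t\in\Psi(t)\}$ is a finite union of closed intervals whose endpoints are rationals with denominators at most a given $W\geq2$. Then a point of this set can be found with $O(\log W)$ evaluations of $\Psi$, at rationals with $O(\log W)$ bits, in additional time polynomial in $\log W$.
\end{proposition}

\begin{proof}
Test the endpoints of $I$ and then bisect, stopping if a fixed point is found. Otherwise we maintain $l<r$ with $\min\Psi(l)>l$ and $\max\Psi(r)<r$. The closed sets $\{t:\max\Psi(t)\ge t\}$ and $\{t:\min\Psi(t)\le t\}$ cover $[l,r]$ and both meet it, so they share a point of $[l,r]$. That point is fixed.

Since $l$ and $r$ are not fixed, one of the intervals of fixed points lies inside $(l,r)$. Once $r-l<W^{-2}$, an endpoint of that interval is the only rational in $(l,r)$ with denominator at most $W$. It can be found by continued fractions.
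\end{proof}

In both applications, the fixed points of $\Psi$ will be the values of a given rational linear function on the set of safe equilibria. Fixing a set of optimal actions that supports each type expresses that set as a finite union of projections of polytopes. Each polytope has a description of polynomial size. So Cramer's rule supplies a suitable $W$ with polynomially many bits.

\begin{proof}[Proof of Theorem~\ref{two}(d)(iii)]
Write $A+B=ab^T$ with $\|a\|_\infty\le1$. For $t\in[-1,1]$, consider the zero-sum game in which $x$ maximizes and the pair $(\tau_2,\rho_2)$ minimizes
\[
x^TAy-(1-\epsilon_2)\,t\,b^T\rho_2,\qquad\text{where }y=\epsilon_2\tau_2+(1-\epsilon_2)\rho_2 .
\]
Let $\Psi(t)$ be the set of values of $a^Tx$ at its saddle points. This is a nonempty interval that can be computed by linear programming, and $\Psi$ has a closed graph.

When $a^Tx=t$ we have $x^TB=-x^TA+tb^T$, so the saddle-point conditions are exactly the conditions for a safe equilibrium. Thus the fixed points of $\Psi$ are the values of $a^Tx$ at safe equilibria. Find one by Proposition~\ref{bisect}, and then find a saddle point with $a^Tx=t$ by linear programming.
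\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}(d)(iv)]
By exchanging the players, assume that $b$ has at most two distinct entries. A game with one column is trivial. Otherwise, partition the columns into nonempty blocks $J_0,J_1$ on which $b$ takes constant values $b^0,b^1$. For $t\in[0,1]$ put $\mu_t=(1-t)b^0+tb^1$. Let $Z_t$ be the zero-sum game with payoff
\[
x^TAy-\epsilon_1\mu_t\,a^T\tau_1,\qquad\text{where }x=\epsilon_1\tau_1+(1-\epsilon_1)\rho_1 .
\]
Here $(\tau_1,\rho_1)$ maximizes, and $y$ minimizes subject to putting mass $t$ on $J_1$. Since $b^Ty=\mu_t$, at any saddle point both present types of player 1 act optimally in the original game.

The maximin problem of $Z_t$ is the linear program
\[
\max\ (1-t)c_0+tc_1-\epsilon_1\mu_t\,a^T\tau_1\quad\text{subject to}\quad
-\max_{i,j'}|A_{ij'}|\le c_k\le(A^Tx)_j\quad(k=0,1;\ j\in J_k),
\]
over mixed strategies $\tau_1,\rho_1$ and numbers $c_0,c_1$. Let $P(t)$ be its optimal face. At a point of $P(t)$, give block $k$ the \emph{score} $-c_k$ for the hostile type of player 2, and the score $-c_k+b^ka^Tx$ for the rational type.

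Let each type choose any distribution over its highest-scoring blocks, and let $\pi_\tau,\pi_\rho$ be the resulting probabilities of block 1. Define $\Psi(t)$ to be the set of all values $\epsilon_2\pi_\tau+(1-\epsilon_2)\pi_\rho$ obtained in this way from points of $P(t)$. By compactness, $\Psi$ has a closed graph. The set $\Psi(t)$ is the image of the connected set $P(t)$ under an upper semicontinuous correspondence whose values are nonempty intervals, so it is a nonempty interval.

For each type the difference between the two scores is linear, and we may require it to be $\le0$, $=0$ or $\ge0$. So nine linear feasibility problems over $P(t)$ determine $\Psi(t)$ and supply a witness for any of its points.

Suppose that $t\in\Psi(t)$. Take a witness, and let $y$ be a minimax strategy of $Z_t$. If $y$ gives $J_k$ positive mass, let $y^k$ be $y$ conditioned on $J_k$. In that case optimality gives $(A^Tx)_j=c_k$ on the support of $y^k$. A block to which $y$ gives no mass is chosen by no present type. For the present types, set
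\[
\tau_2=(1-\pi_\tau)y^0+\pi_\tau y^1,\qquad \rho_2=(1-\pi_\rho)y^0+\pi_\rho y^1,
\]
omitting terms of weight zero. Their weighted mixture is $y$. No column gives a type more than the score of its block, and the columns in use give exactly that score. So $(x,y)$ is a safe equilibrium.

Conversely, take any safe equilibrium. Let $t$ be the mass that $y$ puts on $J_1$, and let $c_k=\min_{j\in J_k}(A^Tx)_j$. Within each block, both types of player 2 use only columns attaining this minimum. So we have a saddle point of $Z_t$, and $t\in\Psi(t)$. The fixed points of $\Psi$ are therefore exactly the masses of $J_1$ at safe equilibria, and Proposition~\ref{bisect} applies.
\end{proof}

\section{Conclusion}

Allowing for hostile behavior can make an easy equilibrium problem hard. With two players, exact safe equilibrium is PPAD-complete in rank-1 and common-payoff games as soon as each player has both types present, however small the probability of hostility. Both classes are tractable if one player has a single type, which includes the choice $\epsilon_1=0$ that Ganzfried suggests in practice. With three or more players, $\epsilon_1=0$ no longer ensures tractability: pairwise zero-sum games are PPAD-complete unless the opponents are all fully rational or all fully hostile.

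Our circuit reductions use exponentially small weights, and we have made no claim about approximate safe equilibria. It would be useful to determine, for each of the three classes, the accuracy at which the problem becomes tractable.

\begin{thebibliography}{99}
\bibitem{AGMSS} B. Adsul, J. Garg, R. Mehta, M. Sohoni, and B. von Stengel. Fast algorithms for rank-1 bimatrix games. \emph{Operations Research}, 69(2), 2021. arXiv:1812.04611.
\bibitem{APSY} I. Anagnostides, I. Panageas, T. Sandholm, and J. Yan. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.
\bibitem{BHH} B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming relaxations in quadratic optimization. arXiv:2011.08823, 2020.
\bibitem{BCCH} M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.
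\bibitem{BF} L. M. Bregman and I. N. Fokin. On separable non-cooperative zero-sum games. \emph{Optimization}, 44(1), 1998.
\bibitem{CDT} X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56(3), 2009.
\bibitem{D} G. B. Dantzig. A proof of the equivalence of the programming problem and the game problem. In \emph{Activity Analysis of Production and Allocation}. Wiley, 1951.
\bibitem{DP} C. Daskalakis and C. H. Papadimitriou. On a network generalization of the minmax theorem. In \emph{ICALP}, 2009.
\bibitem{EY} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39(6), 2010.
\bibitem{FGHS} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In \emph{STOC}, 2024.
\bibitem{FHSZ} A. Filos-Ratsikas, A. Hollender, K. Sotiraki, and M. Zampetakis. Consensus-halving: Does it ever get easier? arXiv:2002.11437, 2020.
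\bibitem{G} S. Ganzfried. Safe equilibrium. arXiv:2201.04266, 2022.
\bibitem{HMN} A. Hollender, G. Maystre, and S. G. Nagarajan. The complexity of two-team polymatrix games with independent adversaries. arXiv:2409.07398, 2024.
\bibitem{KT} R. Kannan and T. Theobald. Games of fixed rank: A hierarchy of bimatrix games. \emph{Economic Theory}, 42(1), 2010.
\bibitem{M} R. Mehta. Constant rank bimatrix games are PPAD-hard. In \emph{STOC}, 2014. Theorem numbering follows arXiv:1402.3350.
\bibitem{Y} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\end{thebibliography}
\end{document}
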